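\documentclass[12pt,reqno,oneside]{amsart}
\usepackage{amssymb,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\newcommand{\ev}{\mathrm{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Uniform inference from pointwise limit theory]{Uniform inference from pointwise limit theory\\ with a finite number of clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I show that a fixed number of independent clusters turns pointwise limit theory into uniform inference. If each cluster's estimate of a function is approximately normal at every single point, then an explicit band covers the entire function, for any index set and any dependence across points. Six clusters suffice at the 5\% level even if the estimates are only median unbiased. I also determine the price of having no functional central limit theorem. For an even number of equally precise clusters and a supremum over many nearly independent points, the optimal band is asymptotically exactly twice as wide as the oracle band if the pointwise variances are known. Unknown variances add $O(1/q)$ to this factor with $q$ clusters. For sample quantiles, no use of the raw data can avoid the factor two.
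\end{abstract}

\maketitle

\section{Introduction}

Empirical questions about quantile treatment effects usually concern a whole function, and the data often come from a handful of large clusters. Hagemann (2023) develops the cluster-randomized Kolmogorov-Smirnov (CRK) test for this situation. His test needs no covariance estimates and no ordering of the observations. It does need each cluster's quantile process to converge weakly to a Gaussian process. This assumption is hardest to verify in the setting the test is meant for. Normality at one quantile follows from a central limit theorem for one average and a variance bound. Tightness requires maximal inequalities, and therefore much more knowledge about the dependence within clusters.

In this paper, I show that uniform inference does not need a functional central limit theorem or any substitute for it. Half of the clusters estimate the function and the other half provide ordinary pointwise confidence intervals. The narrowest band of constant width around the estimate that contains all of these intervals is a uniform confidence band. A vote over the ways of halving the clusters makes the result unique. The coverage error of this \emph{split band} is bounded by one-dimensional Kolmogorov distances, whatever the index set. The gain in generality is real: for sample quantiles whose finite-dimensional distributions converge to those of a Brownian bridge, the CRK test can reject a true null with probability tending to one, while the split band remains valid.

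The main result identifies the price of this robustness. Suppose the errors are in fact Gaussian processes with many nearly independent peaks, as the standardized quantile process has over a wide range of quantiles. Let $\pi_A$ be the share of total precision held by a set $A$ of clusters. Every band that is valid under pointwise normality must then be wider than the oracle band by the factor
\[ \kappa=\min_A\ \{\pi_A(1-\pi_A)\}^{-1/2}\ \geq 2, \]
and this factor is attained when the pointwise variances are known. For sample quantiles, I extend the lower bound to all functions of the raw data. The price is paid even when the observations are independent.

Existing methods for few clusters either treat a finite-dimensional parameter (Ibragimov and M\"uller, 2010; Canay, Romano, and Shaikh, 2017) or assume joint symmetry of the limit process (Hagemann, 2023). The dimension-free regions of Arlot, Blanchard, and Roquain (2010) assume jointly Gaussian, or jointly symmetric and bounded, errors. Chernozhukov, Chetverikov, and Kato (2014) dispense with a limit process but use entropy conditions and Gaussian couplings. The closest work under purely pointwise conditions is the rectangular hull of Kuchibhotla, Balakrishnan, and Wasserman (2024). It needs on the order of $\log(p/\alpha)$ independent estimates for $p$ coordinates, and Jain and Kuchibhotla (2023) show that this is necessary for the hull. My results show that it is not necessary for uniform inference. For means of many independent observations, there are recent results on bands without a functional central limit theorem (arXiv:2612.14908) and on optimal widths (arXiv:2612.47154). The latter paper also reports miscoverage bounds of Kuchibhotla, Balakrishnan, and Wasserman from 2026 without explicit dependence on the dimension, which I have not been able to compare with mine.

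Several ingredients are classical. Evaluating an independent sample at the location of a maximum is the device behind the symmetrization lemma (Pollard, 1984, Section~II.3). It is related to split-sample tests (Cox, 1975; Kim and Ramdas, 2024) and the intersection-union principle (Berger, 1982). I merge splits by majority vote as in Gasparin and Ramdas (2024). Arlot et al.\ (2010, Section~2.2) note that the factor two in symmetrization inequalities cannot be improved for asymmetric distributions. The lower bound here differs in that it applies to every procedure and is evaluated at Gaussian data. Its proof combines a product construction with a standard sparse-mixture argument (Ingster and Suslina, 2003).

Section~\ref{s:gen} treats general processes and Section~\ref{s:quant} treats quantiles. Section~\ref{s:num} evaluates the constants. All proofs are in the appendix.

I write $\|x\|=\sup_{u\in\U}|x(u)|$, $\leadsto$ for weak convergence, $\Phi$ for the standard normal distribution function, and $t_{k,\beta}$ for the $\beta$ quantile of Student's distribution with $k$ degrees of freedom. The index set $\U$ is countable and may depend on the sample size. Intervals are identified with their rational points and endpoints, which loses nothing for left- or right-continuous functions. The half-width of a band $[L,U]$ is $\|U-L\|/2$.

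\section{From pointwise to uniform inference}\label{s:gen}

This section constructs bands for an arbitrary function $\delta\colon\U\to\mathbb{R}$ and then studies how narrow such bands can be. The starting point is an elementary finite-sample inequality.

\begin{theorem}\label{th:conv}
Let $L$ and $U$ be random functions with $P(L(u)>\delta(u))\leq\alpha$ and $P(U(u)<\delta(u))\leq\alpha$ for each $u\in\U$. Let $\tilde\delta$ be any real-valued random function independent of $(L,U)$ and define
\[ R=\sup_{u\in\U}\max\{\tilde\delta(u)-L(u),\ U(u)-\tilde\delta(u)\}. \]
Then $P(\|\tilde\delta-\delta\|>R)\leq\alpha$.
\end{theorem}

No multiplicity correction appears because only one of the pointwise bounds has to be correct, namely the one at the point where $\tilde\delta$ is worst. That point is unknown, but it is independent of $(L,U)$.

From now on, $\hat\delta_1,\dots,\hat\delta_q$ are independent estimates of $\delta$ with errors $X_j=\hat\delta_j-\delta$. They need not be identically distributed.

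\begin{corollary}\label{co:six}
If $P(X_j(u)>0)$ and $P(X_j(u)<0)$ are at most $1/2+\eps$ for all $j$ and $u$, then
\[ P\Bigl(\|\hat\delta_1-\delta\|>\max_j\|\hat\delta_1-\hat\delta_j\|\Bigr)\leq(1/2+\eps)^{q-1}. \]
\end{corollary}

Six median-unbiased estimates therefore give a band with coverage $31/32$ on any index set. This equals the coverage that their range guarantees at a single point.

Averaging gives narrower bands. Let $q\geq4$ and $\alpha\leq.05$. For a set $B$ of $b$ clusters, denote by $\bar\delta_B(u)$ and $s_B^2(u)$ the sample mean and variance, with divisor $b-1$, of $\hat\delta_j(u)$, $j\in B$. Let $\A$ consist of all $A\subset\{1,\dots,q\}$ with $\lfloor q/2\rfloor$ or $\lceil q/2\rceil$ elements. For $A\in\A$ with complement $B$, put $c_b=t_{b-1,1-\alpha/2}$ and
\begin{equation}\label{eq:RA}
R_A=\sup_{u\in\U}\Bigl\{|\bar\delta_A(u)-\bar\delta_B(u)|+c_b\,s_B(u)/\sqrt b\Bigr\}.
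\end{equation}
The upper limit of the \emph{split band} at $u$ is the $|\A|/2$-th smallest value of $\bar\delta_A(u)+R_A$ across $A\in\A$. The lower limit is the $|\A|/2$-th largest value of $\bar\delta_A(u)-R_A$. I measure pointwise non-normality by
\begin{equation}\label{eq:Delta}
\Delta_j=\sup_{u\in\U}\ \inf_{\sigma>0}\ \sup_{x\in\mathbb{R}}\bigl|P(X_j(u)\leq x)-\Phi(x/\sigma)\bigr|.
\end{equation}
Finally, let $\bar\delta=q^{-1}\sum_j\hat\delta_j$, $\hat s^2=q^{-1}\sum_j(\hat\delta_j-\bar\delta)^2$, and
\[ \kappa_q^2=\max_{b\in\{\lfloor q/2\rfloor,\lceil q/2\rceil\}}\Bigl\{\frac{q^2}{b(q-b)}+\frac{qc_b^2}{b(b-1)}\Bigr\}. \]
This constant satisfies $\kappa_q=2+O(1/q)$.

\begin{theorem}[Coverage and width]\label{th:cov}
The split band contains $\delta(u)$ for all $u\in\U$ with probability at least $1-\alpha-2\sum_{j=1}^q\Delta_j$. It is contained in $\bar\delta\pm\kappa_q\|\hat s\|$, and $\|\hat s\|\leq\max_j\|X_j\|$.
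\end{theorem}

\begin{remarks}
(i)~The condition $\Delta_j\to0$ says that $X_j(u_n)$, suitably scaled, is asymptotically standard normal along every sequence of points $u_n$. The scale may depend on $j$ and $u_n$ in an unknown way. The band shrinks at least as fast as $\max_j\|X_j\|$, whose rate need not be known either.

(ii)~Pointwise symmetry is enough. If $\ell:=2\log(2/\alpha)<\lfloor q/2\rfloor$, the theorem holds with $c_b^2=(b-1)\ell/(b-\ell)$ and with the infimum in \eqref{eq:Delta} taken over all distributions symmetric about zero.

(iii)~An independent sample can be divided into $q$ artificial clusters. The theorem therefore gives uniform bands for any estimator with a centered normal limit along sequences of points.
\end{remarks}

I now turn to optimality. Consider the benchmark $X_j=\sigma_jG_j$, where $\sigma_1,\dots,\sigma_q>0$ are fixed and the $G_j$ are independent copies of a bounded, centered Gaussian process $G$ with unit variance. The process and its index set depend on a parameter $m\to\infty$.

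\begin{assumption}\label{as:peaks}
$\ev\|G\|\to\infty$. For every $\eps>0$ and all large $m$, one can write $G=\sum_{i=1}^pZ_ih_i+G^\perp$ with $\sqrt{2\log p}\geq(1-\eps)\ev\|G\|$. Here the $Z_i$ are independent standard normal and independent of $G^\perp$, the nonrandom functions $h_i$ are nonzero on disjoint sets, and $h_i(u_i)\geq1-\eps$ for some $u_i\in\U$.
\end{assumption}

Independent coordinates satisfy the assumption, and so does the canonical limit of a standardized quantile process.

\begin{example}[Standardized Brownian bridge]\label{ex:bridge}
Let $G=\mathbb{B}/w$ on $[\tau,1-\tau]$, where $\mathbb{B}$ is a Brownian bridge, $w(u)=\sqrt{u(1-u)}$, and $\tau\to0$. Then $\ev\|G\|\sim\sqrt{2\log\log(1/\tau)}$ by Darling and Erd\H{o}s (1956) and Gaussian concentration. Fix a large integer $k$ and put $u_i=k^{-2i}$ for $1\leq i\leq p=\lfloor\log(1/\tau)/(2\log k)\rfloor$. Let $\psi_i$ be the tent function on $(u_i/k,ku_i)$ with peak at $u_i$ and squared height $u_i(k-1)/(k+1)$. The derivatives $\psi_i'$ are orthonormal and integrate to zero. Assumption~\ref{as:peaks} therefore holds with $Z_i=\int\psi_i'\,d\mathbb{B}$ and $h_i=\psi_i/w$.
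\end{example}

Define $\Pi=\sum_j\sigma_j^{-2}$, $\pi_j=\sigma_j^{-2}/\Pi$, $\pi_A=\sum_{j\in A}\pi_j$, and
\[ \kappa=\min_{\emptyset\neq A\subsetneq\{1,\dots,q\}}\{\pi_A(1-\pi_A)\}^{-1/2}. \]
An oracle who knows the benchmark distribution reports $\sum_j\pi_j\hat\delta_j\pm r$, where $r$ is the $1-\alpha$ quantile of $\|G\|/\sqrt\Pi$. I compare this with two models in which the errors are independent across clusters and only their marginal distributions are restricted:
\begin{enumerate}
\item[$\mathcal{M}_1$:] each $X_j(u)$ is exactly centered normal with unknown positive variance;
\item[$\mathcal{M}_2$:] each $X_j(u)$ is within total variation distance $\eta$ of the known distribution $N(0,\sigma_j^2)$, where $\eta\in(0,\alpha/(2q)]$ is fixed.
\end{enumerate}
A band is \emph{valid} in a model if its coverage is at least $1-\alpha$ for all bounded $\delta$ and all errors in the model. Write $P_\delta$ for probabilities under the benchmark.

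\begin{theorem}[The price of pointwise limit theory]\label{th:price}
Suppose Assumption~\ref{as:peaks} holds and $q\geq2$ is fixed.
\begin{enumerate}[\upshape (i)]
\item If a possibly randomized band is valid in $\mathcal{M}_1$, or valid in $\mathcal{M}_2$, then its half-width $H$ satisfies, for every $\eps>0$,
\[ \liminf_{m\to\infty}\ \sup_\delta P_\delta\bigl(H\geq(\kappa-\eps)r\bigr)\geq1-\alpha. \]
\item There is a band valid in $\mathcal{M}_2$ with $H/r\to\kappa$ in $P_\delta$-probability, uniformly in~$\delta$.
\item For $q\geq4$, the split band is valid in $\mathcal{M}_1$. If the $\sigma_j$ are equal, it satisfies $H/r\leq\kappa_q+o_P(1)$ under $P_\delta$, uniformly in $\delta$.
\end{enumerate}
\end{theorem}

\begin{remarks}
(i)~The price in $\mathcal{M}_2$ is exactly $\kappa$ for every finite configuration of clusters. It equals two if and only if the clusters can be divided into two groups of equal precision. The proof shows that the lower bound holds at almost all of the points $u_i$, so it cannot be met by widening the band in a few places.

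(ii)~Knowledge of finite-dimensional limits does not help. The errors used for the lower bound in $\mathcal{M}_2$ have all $k$-dimensional distributions within $k/\log p$ of the benchmark in total variation.

(iii)~The price is not caused by the unknown covariance kernel. Suppose $q$ is even and the errors are known to be Gaussian \emph{processes} with unit variances. Then $\|\bar\delta_A-\bar\delta_B\|/2$ and $\|\bar\delta-\delta\|$ have the same distribution for $A\in\A$. By Gaussian concentration, the radius $\|\bar\delta_A-\bar\delta_B\|/2+2\sqrt{2\log(2/\alpha)/q}$ around $\bar\delta$ is valid. Under the benchmark its ratio to $r$ tends to one.
\end{remarks}

\section{Inference on quantile processes without tightness}\label{s:quant}

This section applies the preceding results to a fixed number of independent clusters whose sizes grow.

\subsection{Parameters identified within clusters}
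Let $\hat\delta_j(u)$ be the first coefficient in the $u$-th quantile regression in cluster $j$. Its target $\delta(u)$ is common to all clusters. Everything else in the next assumption may differ across clusters, including the number of observations $n$. I condition on the regressors $z_i\in\mathbb{R}^d$ and denote the maximal correlation of two random variables by $\rho$.

\begin{assumption}\label{as:qr}
Each cluster satisfies $P(Y_i\leq z_i^T\beta(u))=u$ for $u\in\U$, as well as the following conditions for some $a_n\to\infty$.
\begin{enumerate}[\upshape (i)]
\item The $z_i$ and the densities $f_i$ of $Y_i$ are uniformly bounded. The $f_i$ are continuous at $z_i^T\beta(u)$, uniformly in $(i,u,n)$. The eigenvalues of $J(u)=n^{-1}\sum_if_i(z_i^T\beta(u))z_iz_i^T$ are uniformly bounded away from zero.
\item Let $S(u)=a_nn^{-1}\sum_iz_i(u-1\{Y_i\leq z_i^T\beta(u)\})$. For any $u_n\in\U$, every subsequence of $S(u_n)$ has a further subsequence with a centered, nonsingular normal limit.
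\item $\max_i\sum_k\rho(Y_i,Y_k)=o(n/a_n)$.
\end{enumerate}
\end{assumption}

The dependence conditions involve one quantile at a time or two observations at a time. They use no ordering of the data and allow rates $a_n$ slower than $\sqrt n$.

Recall that the CRK test of $\delta=\delta_0$ compares $\sup_uq^{-1}\sum_j(\hat\delta_j-\delta_0)(u)$ with its values under all $2^q$ sign changes of the summands. At any level $\alpha\geq2^{-q}$, it rejects if the original value is strictly the largest.

\begin{theorem}[Regression quantiles]\label{th:qr}
Under Assumption~\ref{as:qr}, $\Delta_j\to0$ for every $j$, so the split band has asymptotic coverage at least $1-\alpha$. In contrast, there are data satisfying Assumption~\ref{as:qr} with $z_i=1$ for which the finite-dimensional distributions of each $\sqrt nX_j$ converge to those of a Brownian bridge, but the CRK test rejects the true $\delta$ with probability tending to one for every $\alpha\geq2^{-q}$.
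\end{theorem}

Theorem~\ref{th:price} leaves open whether a researcher who inspects the individual observations could avoid the factor two. The next result rules this out. Suppose each cluster has $n$ observations and all $nq$ observations have the same quantile function $\delta_n$. Let $\hat\delta_j$ be the sample quantile function on $\U=[\tau,1-\tau]$. Call a sequence of distributions \emph{pointwise regular} if $\Delta_j\to0$ for all $j$. Call it \emph{classical} if all observations are independent with distribution function $y-n^{-1/2}\lambda(y)$ on $[0,1]$, for a fixed Lipschitz function $\lambda$ that vanishes at $0$ and $1$.

Along classical sequences, $\bar\delta\pm r_nw$ is an asymptotically exact band, where $r_n$ is the $1-\alpha$ quantile of $\|\mathbb{B}/w\|/\sqrt{nq}$. For any band, write $H_w=\|(U-L)/w\|/2$.

\begin{theorem}[Optimality for sample quantiles]\label{th:raw}
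Fix $q\geq4$ and $\eps>0$. The following holds for all sufficiently small $\tau$.
\begin{enumerate}[\upshape (i)]
\item Let $[L,U]$ be any function of the $nq$ observations with asymptotic coverage at least $1-\alpha$ along every pointwise regular sequence. Then, along some classical sequence,
\[ \limsup_{n\to\infty}P\bigl(H_w\geq(2-\eps)r_n\bigr)\geq1-\alpha-\eps. \]
\item The split band, computed from the $\hat\delta_j/w$ and multiplied by $w$, has this coverage property. Along every classical sequence,
\[ \liminf_{n\to\infty}P\bigl(H_w\leq(\kappa_q+\eps)r_n\bigr)\geq1-\eps. \]
\end{enumerate}
\end{theorem}

\subsection{Parameters identified across clusters}
Suppose now that there are $q_1$ treated and $q_0$ control clusters and that $\hat\delta_{j,k}$ is computed from treated cluster $j$ and control cluster $k$. Define $\Delta_{j,k}$ by \eqref{eq:Delta} with $\hat\delta_{j,k}-\delta$ in place of $X_j$. Each matching of $q=\min\{q_1,q_0\}\geq4$ disjoint pairs produces $q$ independent estimates. The \emph{pooled split band} takes the same middle order statistics as before, now across all combinations of a matching and a split.

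\begin{theorem}[Coverage without ex-ante matching]\label{th:between}
The pooled split band contains $\delta$ with probability at least $1-\alpha-2q\max_{j,k}\Delta_{j,k}$.
\end{theorem}

Pooling over matchings requires no adjustment beyond the one already made for splits. For a quantile treatment effect, $\hat\delta_{j,k}$ is a difference of independent sample quantile functions. Then $\Delta_{j,k}$ is at most the sum of their distances \eqref{eq:Delta}, which vanish under Assumption~\ref{as:qr}.

\subsection{Implementation}
If there are too many splits or matchings, subsets chosen independently of the data can be used. The proofs only require the collection of splits to be closed under complements.

A researcher who trusts finite-dimensional normality can also confine the price to the part of the process that a grid does not resolve. Let $\Gamma$ map each $u$ to the nearest point of a fixed finite grid in $\U\subset(0,1)$. Put $D_j=\hat\delta_j-\hat\delta_j\circ\Gamma$ and $\hat D=\max_{j,k}\|D_j-D_k\|$. Let $\hat r$ be any radius around $\bar\delta$ with asymptotic coverage at least $1-\alpha$ on the grid, for example one obtained by inverting a randomization test.

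\begin{proposition}\label{pr:grid}
Let $q\geq3$ and $0<\gamma\leq.025$. Suppose that, for each $j$ and any $u_n\in\U$, every subsequence of $\sqrt n(X_j(u_n)-X_j(\Gamma u_n))$ has a further subsequence with a centered, possibly degenerate, normal limit. Then
\[ \bar\delta\pm\bigl\{\hat r+(2+t_{q-2,1-\gamma})\hat D+\gamma/\sqrt n\bigr\} \]
has asymptotic coverage at least $1-\alpha-\gamma$ on all of $\U$. If the $\sqrt nX_j$ are also asymptotically equicontinuous, then $\sqrt n\hat D\to0$ in probability as first $n\to\infty$ and then the mesh of the grid tends to zero.
\end{proposition}

Under the assumptions of Hagemann (2023), the asymptotic cost of this safeguard can thus be made arbitrarily small. The following steps summarize the basic procedure, which has no tuning parameters.

\begin{algorithm}[Split band]\leavevmode
\begin{enumerate}
\item Estimate $\delta$ in each cluster, or in each pair of each matching.
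\item For each split, compute $\bar\delta_A$ and the radius $R_A$ in \eqref{eq:RA}.
\item At each $u$, report the upper median of $\bar\delta_A(u)-R_A$ and the lower median of $\bar\delta_A(u)+R_A$.
\item Reject a hypothesis about $\delta$, such as no effect, a constant effect, or a nonnegative effect, if no function in the band satisfies it.
\end{enumerate}
\end{algorithm}

\section{Numerical results}\label{s:num}

For even $q$, the constant in Theorems~\ref{th:price} and~\ref{th:raw} is $\kappa_q=2\{1+c_{q/2}^2/(q-2)\}^{1/2}$. At $\alpha=.05$ it takes the following values, to be compared with the lower bound of two.
\begin{center}
\medskip
\begin{tabular}{lcccccccc}
\hline
$q$ & 4 & 6 & 8 & 10 & 12 & 16 & 20 & 50\\
$\kappa_q$ & 18.08 & 4.74 & 3.28 & 2.80 & 2.58 & 2.37 & 2.27 & 2.09\\
\hline
\end{tabular}
\medskip
\end{center}
With 16 clusters, the split band is within 19\% of the lower bound. The gap is much larger with four or six clusters, and I have not determined the exact price in $\mathcal{M}_1$ for finite $q$. These numbers are first-order limits and not simulation results. For quantile processes they are approached slowly as $\tau\to0$. The coverage guarantee does not depend on that limit.

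\section{Conclusion}
With a few independent clusters, pointwise limit theory is enough for inference on an entire function. This gives valid bands for quantile and regression quantile processes under dependence conditions where the CRK test can have asymptotic size one. When the supremum ranges over many nearly independent points and the clusters are balanced, the price is a factor of two in width, up to a term of order $1/q$ for unknown variances. No procedure can pay less.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Arlot, S., G. Blanchard, and E. Roquain (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. \emph{Ann. Statist.} 38, 51--82.

Bakirov, N. K. and G. J. Sz\'ekely (2006). Student's $t$-test for Gaussian scale mixtures. \emph{J. Math. Sci.} 139, 6497--6505.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics} 24, 295--300.

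Canay, I. A., J. P. Romano, and A. M. Shaikh (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.

Chernozhukov, V., D. Chetverikov, and K. Kato (2014). Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.} 42, 1787--1818.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62, 441--444.

Darling, D. A. and P. Erd\H{o}s (1956). A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.} 23, 143--155.

\emph{Fair confidence bands for rough functional data} (2026). arXiv:2612.14908.

Gasparin, M. and A. Ramdas (2024). Merging uncertainty sets via majority vote. arXiv preprint.

Hagemann, A. (2023). Inference on quantile processes with a finite number of clusters. arXiv preprint.

Ibragimov, R. and U. K. M\"uller (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.

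Ingster, Yu. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Jain, A. and A. K. Kuchibhotla (2023). Rectangular hull confidence regions for multivariate parameters. arXiv:2311.16598.

Kim, I. and A. Ramdas (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 683--711.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26, 755--770.

Kuchibhotla, A. K., S. Balakrishnan, and L. Wasserman (2024). The HulC: Confidence regions from convex hulls. \emph{J. R. Stat. Soc. Ser. B} 86, 586--622.

\emph{Optimal widths of simultaneous confidence intervals for high-dimensional means} (2027). arXiv:2612.47154.

Pollard, D. (1984). \emph{Convergence of Stochastic Processes}. Springer.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

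von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\leq r\leq2$. \emph{Ann. Math. Statist.} 36, 299--303.
\par}

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{th:conv} and Corollary~\ref{co:six}]
Enumerate $\U$. For an integer $k\geq1$, let $T_k=\min\{\|\tilde\delta-\delta\|,k\}-1/k$ and let $u_k$ be the first point with $|\tilde\delta(u_k)-\delta(u_k)|>T_k$. Suppose $R\leq T_k$. If $\tilde\delta(u_k)\geq\delta(u_k)$, then
\[ \tilde\delta(u_k)-L(u_k)\leq R<\tilde\delta(u_k)-\delta(u_k), \]
so $L(u_k)>\delta(u_k)$. Otherwise, the same argument gives $U(u_k)<\delta(u_k)$. Both $u_k$ and the relevant case are functions of $\tilde\delta$. Conditioning on $\tilde\delta$ therefore yields $P(R\leq T_k)\leq\alpha$. These events increase to $\{R<\|\tilde\delta-\delta\|\}$. For the corollary, take $\tilde\delta=\hat\delta_1$, $L=\min_{j\geq2}\hat\delta_j$, and $U=\max_{j\geq2}\hat\delta_j$.
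\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:cov} and~\ref{th:between}]
Let $C=\{x\in\mathbb{R}^b:\bar x>c_bs(x)/\sqrt b\}$, where $s(x)$ is the sample standard deviation. Bakirov and Sz\'ekely (2006) show that the two-sided $t$ test at a level $\alpha\leq.05$ controls size for $b\geq2$ independent centered normal variables with arbitrary variances; see also Ibragimov and M\"uller (2010, Theorem~1). By symmetry, such a vector lies in $C$ with probability at most $\alpha/2$. For the constant in remark (ii) after Theorem~\ref{th:cov}, $x\in C$ implies $\sum_jx_j>(\ell\sum_jx_j^2)^{1/2}$. Hoeffding's inequality, applied conditionally on the $|x_j|$, then gives the same bound for independent symmetric variables.

The set $C$ is convex, so its sections in each coordinate are intervals. Replacing the distributions of the $X_j(u)$ one at a time gives
\[ P\bigl((X_j(u))_{j\in B}\in C\bigr)\leq\alpha/2+2\sum_{j\in B}\Delta_j, \]
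and likewise for $-C$. Apply Theorem~\ref{th:conv} with $\tilde\delta=\bar\delta_A$ and pointwise limits $\bar\delta_B\mp c_bs_B/\sqrt b$. It shows that the right-hand side also bounds $P(\|\bar\delta_A-\delta\|>R_A)$. Each $j$ lies in $B$ for half of the splits, so the expected fraction of splits with $\|\bar\delta_A-\delta\|>R_A$ is at most $\alpha/2+\sum_j\Delta_j$. If the split band misses $\delta$ somewhere, that fraction is at least $1/2$. Markov's inequality proves the coverage bound. Averaging over matchings as well proves Theorem~\ref{th:between}.

The mean $\bar\delta(u)$ lies between $\bar\delta_A(u)$ and $\bar\delta_B(u)$. At least half of the $\bar\delta_A(u)$ are therefore weakly below it and at least half are weakly above it. Hence the band lies in $\bar\delta\pm\max_AR_A$. The analysis of variance identity gives
\[ q\hat s^2\geq\frac{b(q-b)}{q}(\bar\delta_A-\bar\delta_B)^2+(b-1)s_B^2, \]
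and the Cauchy-Schwarz inequality yields $R_A\leq\kappa_q\|\hat s\|$. Finally, $\hat s^2\leq q^{-1}\sum_jX_j^2$.
\end{proof}

Both lower bounds reduce to the following problem. One observes
\begin{equation}\label{eq:seq}
W_{ij}=d_i+\sigma_jZ_{ij}+\xi_{ij},\qquad1\leq i\leq p,\quad1\leq j\leq q,
\end{equation}
where the $Z_{ij}$ are independent standard normal. The matrix $\xi$ is independent of $Z$ and has independent columns. Call $\xi$ \emph{normal} if each entry is centered normal or identically zero. Call it \emph{rare} if each entry is nonzero with probability at most $1/\log p$.

\begin{lemma}\label{le:seq}
For every $\eps\in(0,1)$ there is a $p_0$ such that the following holds for $p\geq p_0$. Let possibly randomized intervals $[L_i,U_i]$, with endpoints in $[-\infty,\infty]$, contain all $d_i$ with probability at least $1-\alpha$ for every $d\in\mathbb{R}^p$ and every normal $\xi$, or for every $d$ and every rare $\xi$. Then, for $\xi=0$ and some $d$, with probability at least $1-\alpha-\eps$, at least $(1-\eps)p$ of the intervals are longer than $2(1-\eps)\kappa\sqrt{2\log p/\Pi}$.
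\end{lemma}

\begin{proof}
I construct errors under which all clusters make the same large mistake in some row, and then show that these errors cannot be detected. Put $\gamma=\eps/3$ and $\beta=\eps/(8q)$, and fix an integer $K$ with $(1-\gamma)^K\leq\eps/4$. Let
\[ N=\lceil\log p\rceil,\qquad M=(1-2\gamma)\kappa\sqrt{2\log p/\Pi}. \]
Limits are as $p\to\infty$ and are uniform over interval procedures.

\emph{Step 1: a one-sided vector with admissible marginals.} I need a random $\zeta\in\mathbb{R}^N$ such that, with probability at least $1-2\beta$,
\begin{equation}\label{eq:good}
\zeta\in[-\gamma,1]^N\quad\text{and}\quad\max_k\zeta(k)\geq1-c/N,
\end{equation}
where $c$ does not depend on $N$. In the rare case, take a uniformly chosen standard basis vector.

In the normal case, choose $\beta'\in(0,\beta)$ with $\Phi^{-1}(1-\beta)\leq\gamma\Phi^{-1}(1-\beta')$. Let $V$ be uniform on $(0,1)$ and regard $O=[\beta,1-\beta')$ as a circle. If $V\in O$, let $V_k$ be $V$ rotated by the fraction $k/N$ of the circle. Otherwise let $V_k=V$. Each $V_k$ is uniform on $(0,1)$, so $\zeta(k)=\Phi^{-1}(V_k)/\Phi^{-1}(1-\beta')$ is centered normal. If $V\in O$, all $V_k$ lie in $O$ and one of them is within $1/N$ of $1-\beta'$. This gives \eqref{eq:good} because $\Phi^{-1}$ is Lipschitz on $O$.

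\emph{Step 2: the errors.} Let $\zeta_1,\dots,\zeta_q$ be independent copies of $\zeta$. For each label $(l,v)$ with $l\in\{\pm1,\dots,\pm K\}$ and $v\in\{1,\dots,N\}^q$, draw an independent uniform row $I_{l,v}\in\{1,\dots,p\}$. Starting from $\xi=0$, add
\[ \theta_{l,v}=\operatorname{sign}(l)\,M\bigl(\zeta_1(v_1),\dots,\zeta_q(v_q)\bigr) \]
to that row. There are $2KN^q$ labels, so the rows are distinct with probability tending to one. Given distinct rows, column $j$ depends only on $\zeta_j$, and $\xi$ is normal or rare as required. Draw the $d_i$ independently from $N(0,N^2)$. The coverage probability under this mixture is at least $1-\alpha-o(1)$.

Suppose all $\zeta_j$ satisfy \eqref{eq:good} and let $v_j^*$ maximize $\zeta_j$. Call the $2K$ labels $(l,v^*)$ special. Put $\tilde W_i=\sum_j\pi_jW_{ij}$. The rows are independent of $Z$, so at $i=I_{l,v^*}$,
\[ \tilde W_i-d_i=\operatorname{sign}(l)M(1+o_P(1)). \]
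Let $E$ be the event that
\begin{equation}\label{eq:long}
\begin{aligned}
L_i&<\tilde W_i-(1-\gamma)M&&\text{at every special row with $l>0$},\\
U_i&>\tilde W_i+(1-\gamma)M&&\text{at every special row with $l<0$}.
\end{aligned}
\end{equation}
Coverage implies that $E$ and all $q$ events \eqref{eq:good} occur together with probability at least $1-\alpha-2q\beta-o(1)$.

\emph{Step 3: the errors are undetectable.} Condition on $\zeta_1,\dots,\zeta_q$ satisfying \eqref{eq:good}. Let $P_0$ be the distribution of $W$ when $\xi=0$ and $d$ is drawn as above. Its rows are independent $N(0,\Omega)$ with $\Omega=\operatorname{diag}(\sigma_j^2)+N^21_q1_q^T$, where $1_q$ is a vector of ones. Note that
\[ \nu(\theta)^2:=\theta^T\Omega^{-1}\theta=\min_{x\in\mathbb{R}}\Bigl\{\Pi\sum_j\pi_j(\theta_j-x)^2+x^2/N^2\Bigr\}. \]
For special labels, the choice $x=\operatorname{sign}(l)M$ gives $\nu^2=O(M^2/N^2)\to0$. For the other labels, choose $x=\sum_j\pi_j\theta_j$. The weighted variance is convex in $\theta$, so it is largest at a vertex of the cube $\pm M[-\gamma,1]^q$. At a vertex it equals $M^2(1+\gamma)^2\pi_A(1-\pi_A)$ for some $A$. For large $p$, therefore,
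\[ \nu^2\leq\Pi M^2(1+\gamma)^2/\kappa^2+M^2/N^2\leq2(1-\gamma)\log p. \]

Adding one such $\theta$ to a uniformly chosen row of a draw from $P_0$ produces the likelihood ratio $p^{-1}\sum_i\Lambda_i$. The $\Lambda_i$ are independent, have mean one, and satisfy $\ev\Lambda_i^s=e^{s(s-1)\nu^2/2}$. The inequality of von Bahr and Esseen (1965) states that $\ev|\sum_i\chi_i|^s\leq2\sum_i\ev|\chi_i|^s$ for independent centered $\chi_i$ and $1\leq s\leq2$. With $s=1+\gamma$ and $|\Lambda_i-1|^s\leq\Lambda_i^s+1$, it gives
\[ \ev\Bigl|p^{-1}\sum_i\Lambda_i-1\Bigr|^s\leq4p^{1-s+(1-\gamma)s(s-1)}=4p^{-\gamma^3}. \]
One addition thus moves $P_0$ by at most $2p^{-\gamma^3/2}$ in total variation. Each addition is a Markov kernel and cannot increase total variation distances. By the triangle inequality, all non-special additions together move $P_0$ by at most $4KN^qp^{-\gamma^3/2}\to0$. The $2K$ special additions move $P_0$ by $o(1)$ even when their rows are fixed, because $\nu\to0$ for each of them. The joint distribution of $W$ and the special rows is therefore within $o(1)$ of the distribution under which $W\sim P_0$ and the special rows are independent and uniform. The bound is uniform over $\zeta_1,\dots,\zeta_q$ satisfying \eqref{eq:good}.

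\emph{Step 4: conclusion.} Let $f_+$ and $f_-$ be the fractions of all $p$ rows that satisfy the first and second inequality in \eqref{eq:long}. Steps 2 and 3 give $\ev_0(f_+^Kf_-^K)\geq1-\alpha-\eps/4-o(1)$. Hence
\[ P_0(\min\{f_+,f_-\}\geq1-\gamma)\geq1-\alpha-\eps/4-(1-\gamma)^K-o(1), \]
which exceeds $1-\alpha-\eps$ for large $p$. On this event, at least $(1-2\gamma)p$ intervals are longer than $2(1-\gamma)M$, and $(1-\gamma)(1-2\gamma)\geq1-\eps$. Because $P_0$ is a mixture over $d$, the bound holds for some $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:price}]
Gaussian concentration and $\ev\|G\|\to\infty$ imply that $\|G\|/\ev\|G\|\to1$ in probability and $r\sim\ev\|G\|/\sqrt\Pi$.

(i)~Fix $\eps$ and take the decomposition in Assumption~\ref{as:peaks}. Given $W$ from \eqref{eq:seq}, draw independent copies $G_j^\perp$ of $G^\perp$ and form
\[ \hat\delta_j=\sum_iW_{ij}h_i+\sigma_jG_j^\perp. \]
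These are independent estimates of $\delta=\sum_id_ih_i$ with errors $\sigma_jG_j+\sum_i\xi_{ij}h_i$. At each $u$, at most one $h_i(u)$ is nonzero. The errors therefore belong to $\mathcal{M}_1$ if $\xi$ is normal, and to $\mathcal{M}_2$ if $\xi$ is rare and $1/\log p\leq\eta$. Because $\delta(u_i)=d_ih_i(u_i)$, Lemma~\ref{le:seq} applies to the intervals $[L(u_i),U(u_i)]/h_i(u_i)$. For large $m$ and some $\delta$, it gives $H\geq(1-\eps)^3\kappa\,\ev\|G\|/\sqrt\Pi$ with $P_\delta$-probability at least $1-\alpha-\eps$. The claim follows because $\eps$ is arbitrary.

(ii)~Let $A$ attain $\kappa$ and let $B$ be its complement. Put $\tilde\delta_A=\sum_{j\in A}\pi_j\hat\delta_j/\pi_A$, define $\tilde\delta_B$ similarly, and let $e=\Phi^{-1}(1-\alpha/2)/\sqrt{\Pi\pi_B}$. In $\mathcal{M}_2$, each of the pointwise limits $\tilde\delta_B\mp e$ fails with probability at most $\alpha/2+q\eta\leq\alpha$. By Theorem~\ref{th:conv}, the band $\tilde\delta_A\pm(\|\tilde\delta_A-\tilde\delta_B\|+e)$ is valid. Under the benchmark, $\tilde\delta_A-\tilde\delta_B$ is distributed as $\kappa G/\sqrt\Pi$.

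(iii)~Validity follows from Theorem~\ref{th:cov}. Normalize $\sigma_j=1$. For $\eps>0$, choose a finite set $\mathcal{V}$ of unit vectors with $|x|\leq(1+\eps)\max_{v\in\mathcal{V}}v^Tx$ for all $x\in\mathbb{R}^q$. Then
\[ \sqrt q\,\|\hat s\|\leq(1+\eps)\max_{v\in\mathcal{V}}\Bigl\|\sum_jv_jG_j\Bigr\|. \]
Each of the finitely many norms on the right is distributed as $\|G\|$. Hence $\|\hat s\|\leq(1+o_P(1))r$, and Theorem~\ref{th:cov} gives $H\leq\kappa_q\|\hat s\|$.
\end{proof}

The next two proofs use an expansion of sample quantiles. Let $F(y)=y-n^{-1/2}\lambda(y)$, where $\lambda$ vanishes at $0$ and $1$ and has Lipschitz constant at most $c_n<\sqrt n$. The sample quantile function of $n$ independent draws from $F$ can be written as $\hat Q=F^{-1}\circ V_n$, where $V_n$ is a uniform sample quantile function. Then $\hat Q=V_n+n^{-1/2}\lambda(\hat Q)$ and $\sup_u|\hat Q(u)-u|=O_P((1+c_n)/\sqrt n)$. Uniformly in $u$,
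\begin{equation}\label{eq:exp}
\sqrt n(\hat Q(u)-u)=\sqrt n(V_n(u)-u)+\lambda(u)+O_P\bigl((1+c_n)^2/\sqrt n\bigr).
\end{equation}
The first term on the right converges weakly to $\mathbb{B}$. If $\lambda$ is random and the draws are conditionally independent, this term is independent of $\lambda$.

\begin{proof}[Proof of Theorem~\ref{th:qr}]
I follow the convexity argument of Knight (1998). Fix a cluster and points $u_n$. Within any subsequence, pass to a further one with $J(u_n)\to J$ and $S(u_n)\leadsto S$. Let $e_i=Y_i-z_i^T\beta(u_n)$. By Knight's identity, $a_n(\hat\beta(u_n)-\beta(u_n))$ minimizes the convex function
\[ t\mapsto-t^TS(u_n)+\frac{a_n^2}{n}\sum_i\chi_i(t),\qquad\chi_i(t)=\int_0^{z_i^Tt/a_n}(1\{e_i\leq x\}-1\{e_i\leq0\})\,dx. \]
For fixed $t$, condition (i) shows that the second term has expectation $t^TJt/2+o(1)$ and that $\max_i\ev\chi_i(t)^2=O(a_n^{-3})$. By (iii), the variance of this term is
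\[ O\Bigl(\frac{a_n}{n}\max_i\sum_k\rho(Y_i,Y_k)\Bigr)=o(1). \]
Finite-dimensional convergence of convex functions to a limit with a unique minimizer implies weak convergence of the minimizers. Thus $a_n(\hat\beta(u_n)-\beta(u_n))\leadsto J^{-1}S$. The first coordinate of the limit is centered normal with positive variance, so P\'olya's theorem gives convergence in Kolmogorov distance. Taking $u_n$ within $1/n$ of the supremum in \eqref{eq:Delta} proves $\Delta_j\to0$.

For the counterexample, let $\U=[1/4,3/4]$, $N=\lceil\log n\rceil$, and $M=N^{1/3}$. Divide $\U$ into equal intervals labeled by $v\in\{1,\dots,N\}^q$ and let $\phi_v$ be the symmetric tent of height one on interval $v$. Draw independent uniform $\omega_j\in\{1,\dots,N\}$ and set
\[ \lambda_j=M\sum_v\bigl(1\{v_j=\omega_j\}-1/N\bigr)\phi_v. \]
Its Lipschitz constant is at most $c_n=4MN^q$. Given $\omega_j$, let cluster $j$ consist of $n$ independent draws from $y-n^{-1/2}\lambda_j(y)$. Each observation is uniform because $\ev\lambda_j=0$, so $\delta(u)=u$ and Assumption~\ref{as:qr}(i) holds.

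Since $\sup_u\ev\lambda_j(u)^2\leq M^2/N\to0$, the central limit theorem conditional on $\omega_j$ gives condition (ii) with $a_n=\sqrt n$, and \eqref{eq:exp} gives the finite-dimensional convergence. For $i\neq k$ and functions $f_1,f_2$ with mean zero and variance one under the uniform distribution,
\[ |\ev f_1(Y_i)f_2(Y_k)|=n^{-1}\Bigl|\ev\int f_1\lambda_j'\int f_2\lambda_j'\Bigr|\leq c_n^2/n. \]
This gives (iii) because $1+c_n^2=o(\sqrt n)$.

At the peak of $\phi_v$ with $v=(\omega_1,\dots,\omega_q)$, the average $q^{-1}\sum_j\lambda_j$ equals $M(1-1/N)$. For signs $g\neq(1,\dots,1)$, the average $q^{-1}\sum_jg_j\lambda_j$ is everywhere at most $M(1-1/q+1/N)$. The gap tends to infinity, while $\|\sqrt nX_j-\lambda_j\|=O_P(1)$ by \eqref{eq:exp}. The original CRK statistic is therefore strictly the largest with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:raw}]
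(i)~Take $k$, $p$, $u_i$, and $\psi_i$ from Example~\ref{ex:bridge}. For $\vartheta\in\mathbb{R}^{p\times q}$, let $P_{n,\vartheta}$ make all observations independent, with distribution function $y-n^{-1/2}\sum_i\vartheta_{ij}\psi_i(y)$ in cluster $j$. Grouped into $n$ vectors of length $q$, these are independent draws from a model that is differentiable in quadratic mean, with local parameter $\vartheta$ and identity information matrix. Consider
\[ L_{n,i}=\frac{\sqrt n(L(u_i)-u_i)}{\psi_i(u_i)},\qquad U_{n,i}=\frac{\sqrt n(U(u_i)-u_i)}{\psi_i(u_i)} \]
as a vector in the compact space $[-\infty,\infty]^{2p}$. Along a subsequence, it converges under $P_{n,0}$ jointly with the normalized score. By Le Cam's third lemma, it then converges under every $P_{n,\vartheta}$. The asymptotic representation theorem (van der Vaart, 1998, Theorem~7.10), applied after an arctangent transformation, states that these limits are the distributions of a single randomized statistic $(L_i,U_i)_{i\leq p}$ based on $W\sim N(\vartheta,I)$.

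These intervals satisfy the hypothesis of Lemma~\ref{le:seq} with $\sigma_j=1$. To see this, fix $d$ and a normal $\xi$. Generate the data from $P_{n,\vartheta}$ with $\vartheta_{ij}=d_i+\xi_{ij}1\{|\xi_{ij}|\leq\log n\}$, which is well defined for large $n$. The clusters are independent. The truncated entries have mean zero, so all observations have distribution function $y-n^{-1/2}\sum_id_i\psi_i(y)$. Hence $\sqrt n(\delta_n(u)-u)\to\sum_id_i\psi_i(u)$ uniformly, and \eqref{eq:exp} gives
\[ \sqrt n(\hat\delta_j-\delta_n)\leadsto\mathbb{B}_j+\sum_i\xi_{ij}\psi_i. \]
The limit has continuous paths. Because the $\psi_i$ have disjoint supports, its marginals on $\U$ are centered normal with variance at least $\tau(1-\tau)$. The sequence is thus pointwise regular and the band has asymptotic coverage at least $1-\alpha$. For each realization of $\xi$, the truncation is eventually inactive. The portmanteau lemma for closed sets, followed by the reverse Fatou lemma over $\xi$, yields $P(L_i\leq d_i\leq U_i\text{ for all }i)\geq1-\alpha$ in \eqref{eq:seq}.

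Apply Lemma~\ref{le:seq} with a small $\eps'\leq\eps$ and use $\kappa\geq2$. For small $\tau$, there is a $d$ for which, with $\xi=0$, some interval is longer than $4(1-\eps')\sqrt{2\log p/q}$ with probability at least $1-\alpha-\eps'$. This event is open if $\infty-\infty$ is read as zero. By the portmanteau lemma, along the classical sequence with $\lambda=\sum_id_i\psi_i$, the event
\[ \sqrt{nq}\,H_w\geq2(1-\eps')\sqrt{\frac{k-1}{k+1}}\,\sqrt{2\log p} \]
has probability with limit superior at least $1-\alpha-\eps'$. For fixed $k$, $\sqrt{nq}\,r_n/\sqrt{2\log p}\to1$ as $\tau\to0$. Choose $\eps'$ small, $k$ large, and then $\tau$ small.

(ii)~Coverage follows from Theorem~\ref{th:cov}, since \eqref{eq:Delta} is unchanged by nonrandom weights. Along a classical sequence, \eqref{eq:exp} shows that the $\sqrt nX_j/w$ converge to independent copies of $\mathbb{B}/w$. The width bound follows from $H_w\leq\kappa_q\|\hat s/w\|$, the continuous mapping theorem, and the proof of Theorem~\ref{th:price}(iii).
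\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:grid}]
Write $t=t_{q-2,1-\gamma}$. The $D_j$ are independent estimates of $\delta-\delta\circ\Gamma$. Let $\bar D_B$ and $s_B$ be the mean and standard deviation of $D_2,\dots,D_q$, and use the pointwise limits
\[ \bar D_B\mp\bigl(ts_B/\sqrt{q-1}+\gamma/\sqrt n\bigr). \]
The Bakirov-Sz\'ekely bound for the open set $\{\bar x>ts(x)/\sqrt{q-1}\}$ extends to zero variances by taking limits. That set contains the closed set $\{\bar x\geq ts(x)/\sqrt{q-1}+\gamma\}$. The portmanteau lemma along subsequences therefore shows that the largest one-sided error probability over $u$ has limit superior at most $\gamma$.

Apply Theorem~\ref{th:conv} with $\tilde\delta=D_1$. Its radius is at most $(1+t)\hat D+\gamma/\sqrt n$, and the average of all $D_j$ is within $\hat D$ of $D_1$. With $\bar X=\bar\delta-\delta$, this gives
\[ \|\bar X-\bar X\circ\Gamma\|\leq(2+t)\hat D+\gamma/\sqrt n \]
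with asymptotic probability at least $1-\gamma$. The triangle inequality and the coverage of $\hat r$ on the grid prove the first claim. The second follows from $\hat D\leq2\max_j\|X_j-X_j\circ\Gamma\|$.
\end{proof}

\end{document}
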